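# Monte Carlo integration on $[0,1]^d$ using a determinantal point pattern with prescribed projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet determinantal point process (DPP) places $N$ points in $[0,1]^d$ and integrates with variance of order $N^{-1-1/d}$, even when the integrand depends on one coordinate. We ask what remains of this process when its projections are prescribed and only their matching is random. We show that projections on disjoint blocks of coordinates are exactly independent. Given any values of them, all points of the product grid are equally likely. If no block has more than $d/2$ coordinates, conditioning multiplies the variance of every Fourier mode by at most a constant. We deduce two Latin hypercube designs, one of which only requires sorting a Dirichlet sample. Both have variance $\mathcal O(N^{-3})$ for smooth additive integrands. For Sobolev regularity $s>1/2$, both satisfy a central limit theorem at rate $\sqrt{N^{1+1/d}}$, with the additive part removed from the variance.

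## Introduction

This paper studies the estimation of $\mu(f)=\int_{[0,1]^d}f(u)\,\mathrm du$ from a repulsive pattern of $N$ points whose projections are chosen in advance.

The classical design with prescribed projections is the Latin hypercube [13], in which regular coordinates are matched by independent uniform permutations. It removes the additive part of $f$ from the asymptotic variance [17] and obeys a central limit theorem (CLT) [14], but the variance remains of order $N^{-1}$. The matching can also be taken from an orthogonal array [18, 8] or from the ranks of an i.i.d. sample [15].

Repulsion is another way to reduce variance. Bardenet and Hardy [1] reached the order $N^{-1-1/d}$ with DPPs, and later work treats other kernels and rough integrands (see e.g. [19]). Coeurjolly, Mazoyer and Amblard [5] use one Dirichlet DPP to integrate functions of any subset of the coordinates. Each projection of this process is a superposition of independent DPPs [12]. Every projection keeps the exponent $1+1/d$, which [5] regards as the cost of using a single pattern.

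These works consider one projection at a time. We ask how the projections depend on each other, and whether they can be replaced by better ones without losing the $d$-dimensional repulsion. Theorem 2.1 gives their joint law. Theorem 3.1 shows that no choice of projections, however irregular, destroys the rate. Theorem 3.2 extends the results of [17, 14] to the rate $N^{-1-1/d}$. The conditioned patterns need not be determinantal, so the tools of [1, 5] do not apply directly.

We borrow several ideas. Constraints on a DPP are imposed by extracting a coefficient, as in [4]. On a regular grid, the vector $\psi$ of Lemma A.2 is the $SU(m)$ Haldane–Shastry wave function [7, 10]. The determinant defining the process was recently expanded by Brown [3] through Specht modules, for a different purpose.

Section 1 fixes notation, Section 2 describes the joint law of the projections, and Section 3 treats integration. The proofs are in Appendix A.

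## 1 Background and notation

### 1.1 The $(N,d)$-Dirichlet DPP

Let $d\ge2$, identify $B=[0,1)^d$ with the torus, and put $\phi_j(u)=e^{2\mathrm i\pi j^\top u}$. Fix integers $n_1,\dots,n_d\ge2$ with product $N$. For $I\subseteq\overline d=\{1,\dots,d\}$, a subscript $I$ on a point or a pattern denotes its projection on the coordinates in $I$. Set
$$E_I=\prod_{i\in I}\{0,\dots,n_i-1\},\qquad N_I=|E_I|,\qquad m_I=N/N_I .$$
For a set $A$ of $N_I$ points of $B_I$, let $D_I(A)=\det[\phi_h(v)]_{v\in A,h\in E_I}$, and write $D=D_{\overline d}$. The $(N,d)$-Dirichlet DPP $\mathbf X$ consists of $N$ points with joint density $|D|^2/N!$.

Let $S(f)=\sum_{u\in\mathbf X}f(u)$ and $\widehat\mu_N(f)=S(f)/N$. Put
$$\beta_I(j)=1-\prod_{i\in I}\big(1-|j_i|/n_i\big)_+,\qquad\beta=\beta_{\overline d}.$$
By [5, Proposition 3.1], $\widehat\mu_N(f)$ is unbiased, with variance
$$v_N(f)=\frac1N\sum_{j\in\mathbb Z^d}\beta(j)|\widehat f(j)|^2.\tag{1.1}$$
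All limits are taken with $d$ fixed and
$$N\to\infty,\qquad n_iN^{-1/d}\to\kappa_i>0.\tag{1.2}$$
Let $\mathcal H^s$ be the space with squared norm $\sum_j(1+\|j\|_\infty)^{2s}|\widehat f(j)|^2$. Then $v_N(f)=\mathcal O(N^{-1-(2s\wedge1)/d})$ on $\mathcal H^s$. For real bounded $f\in\mathcal H^s$ with $s>1/2$, [5, Theorem 3.1] states that $\sqrt{N^{1+1/d}}(\widehat\mu_N(f)-\mu(f))$ converges, together with its variance, to a centred Gaussian with variance
$$\sigma^2(f)=\sum_{j}\Big(\sum_{i=1}^d\frac{|j_i|}{\kappa_i}\Big)|\widehat f(j)|^2 .$$
The letters $C$ and $c$, when used as constants, do not depend on $N$.

### 1.2 Why prescribe the projections?

Changing the frequencies cannot improve the rate on all coordinates. Take any set $E$ of $N$ frequencies, and let $\mathbf e_i$ be the $i$th unit vector. Then $\mathrm{Var}[S(\phi_{\mathbf e_i})]=|E\setminus(E-\mathbf e_i)|$, which is at least the size of the projection of $E$ along $\mathbf e_i$. By the Loomis–Whitney inequality, $\mathrm{Var}[\widehat\mu_N(\phi_{\mathbf e_i})]\ge N^{-1-1/d}$ for some $i$.

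## 2 The joint distribution of the projections

### 2.1 Colourings and matchings

Fix a partition of $\overline d$ into $p\ge2$ blocks $I$. For each block, let $\mathbf x_I$ be a set of $N$ points of $B_I$.

A *colouring* of $\mathbf x_I$ is an ordered partition $(A_1,\dots,A_{m_I})$ into classes of size $N_I$. Its weight is $\prod_b|D_I(A_b)|^2$, and $Z_I(\mathbf x_I)$ is the total weight. Call $\mathbf x=(\mathbf x_I)$ *admissible* if every $Z_I(\mathbf x_I)$ is positive. This holds almost everywhere, and always when the blocks are singletons. A *random colouring* is drawn proportionally to its weight.

A *matching* is a set $\mathbf w$ of $N$ points of the grid $G=\prod_I\mathbf x_I$ such that $\mathbf w_I=\mathbf x_I$ for every block.

### 2.2 Independence and uniform matching

**Theorem 2.1.** *Let $\mathbf X$ be an $(N,d)$-Dirichlet DPP.*

*(i) The projections $\mathbf X_I$ on the $p$ blocks are independent.*

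*(ii) For admissible $\mathbf x$, the formula $\mathbb P_{\mathbf x}(\mathbf w)=|D(\mathbf w)|^2/\prod_IZ_I(\mathbf x_I)$ defines a probability on matchings. It is the conditional law of $\mathbf X$ given its projections.*

*(iii) For every admissible $\mathbf x$ and every $u\in G$, we have $\mathbb P_{\mathbf x}(u\in\mathbf X)=N^{1-p}$. Hence*
$$\mathbb E_{\mathbf x}[\widehat\mu_N(f)]=\mu_{\mathbf x}(f):=N^{-p}\sum_{u\in G}f(u).$$

The matching itself is not uniform. For example, let $n_1=n_2=2$ and take four equally spaced points on each axis. Then $Z_1=Z_2=48$. The eight matchings $k\mapsto\pm k+c \pmod 4$ have $D=0$, and the other sixteen have $|D|=12$.

Property (iii) forces the product structure of the frequencies chosen in [5].

**Proposition 2.1.** *Let $E\subset\mathbb Z^d$ have $N$ elements. Suppose that the DPP with kernel $\sum_{j\in E}\phi_j(x-y)$ has property (iii) for the partition $\{I,I^c\}$ and almost every value of its projections. Then $E$ is the product of its projections on $I$ and $I^c$.*

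## 3 Numerical integration with prescribed projections

### 3.1 Case of arbitrary projections

Without conditioning, $N\,\mathrm{Var}[\widehat\mu_N(\phi_j)]=\beta(j)$. The following bound does not depend on $\mathbf x$.

**Theorem 3.1.** *Let $\gamma=\max_IN_I/(m_I-1)$. For every admissible $\mathbf x$ and every $j\in\mathbb Z^d$,*
$$N\,\mathrm{Var}_{\mathbf x}[\widehat\mu_N(\phi_j)]\le\prod_I\big(1+\beta_I(j)+\gamma\beta_I(j)^2\big)-1\le\big((2+\gamma)^p-1\big)\beta(j).$$

Under (1.2), $\gamma$ is bounded when every block has at most $d/2$ elements. For fixed $j$, the middle term is then $(1+\mathcal O(N^{-1/d}))\beta(j)$.

**Corollary 3.1.** *Assume (1.2), and that every block has at most $d/2$ elements.*

*(i) If $f$ is continuous and $\sum_j\|j\|_\infty^{1/2}|\widehat f(j)|<\infty$, then $\sup_{\mathbf x}\mathrm{Var}_{\mathbf x}[\widehat\mu_N(f)]=\mathcal O(N^{-1-1/d})$.*

*(ii) Let the $\mathbf x_I$ be independent $(N,|I|)$-Dirichlet DPPs, each satisfying (1.2) in its own dimension, and match them according to $\mathbb P_{\mathbf x}$. The estimator is unbiased for $\mu(f)$. For $f\in\mathcal H^s$, its variance is $\mathcal O(N^{-1-(2s\wedge1)/d})$. If $f$ depends only on the block $I$, the variance is $\mathcal O(N^{-1-(2s\wedge1)/|I|})$.*

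Thus, for $d=4$, one pattern has rate $N^{-5/4}$ in general and $N^{-3/2}$ on both $\{1,2\}$ and $\{3,4\}$.

### 3.2 Case of Latin hypercubes

Now take singleton blocks and the regular grid $G=\{0,\frac1N,\dots,\frac{N-1}N\}^d$. We consider two random matchings $\mathbf L\subset G$.

- **Conditioned design.** $\mathbf L$ has law $\mathbb P_{\mathbf x}$ for this grid.
- **Ranked design.** Sample an ordinary Dirichlet DPP. Replace each coordinate by its rank in $\{0,\dots,N-1\}$, divided by $N$. Translate the result modulo 1 by an independent uniform element of $G$.

In both cases put
$$\widetilde\mu_N(f)=\frac1N\sum_{u\in\mathbf L}f(u+U_u/N),$$
where the $U_u$ are independent and uniform on $B$. The nodes form a Latin hypercube. By Theorem 2.1 (iii), the ranked design would be exactly unbiased even without the translation, which only serves to diagonalize the variance.

Let $f^{\mathrm{add}}$ be the sum of the Fourier terms of $f$ whose index has at most one non-zero coordinate.

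**Theorem 3.2.** *Assume (1.2), and let $f\in\mathcal H^s$ be real, with $s\ge0$. For both designs, $\widetilde\mu_N(f)$ is unbiased and the following hold.*

*(i) If $f=f^{\mathrm{add}}$, then $\mathrm{Var}[\widetilde\mu_N(f)]=\mathcal O(N^{-1-2(s\wedge1)})$.*

*(ii) If $s>1/2$, then $N^{1+1/d}\,\mathrm{Var}[\widetilde\mu_N(f)]\to\sigma^2(f-f^{\mathrm{add}})$ and, in distribution,*
$$\sqrt{N^{1+1/d}}\,\big(\widetilde\mu_N(f)-\mu(f)\big)\to\mathcal N\big(0,\sigma^2(f-f^{\mathrm{add}})\big).$$

*(iii) For the conditioned design, (ii) also holds at $s=1/2$. Moreover $\mathrm{Var}[\widetilde\mu_N(f)]\le Cv_N(f)$ for all $f\in L^2(B)$, with $C$ independent of $f$.*

### 3.3 Discussion on the asymptotic variance

We have $\sigma^2(f-f^{\mathrm{add}})=\sigma^2(f)-\sigma^2(f^{\mathrm{add}})$. So both designs strictly improve on the Dirichlet DPP unless $f^{\mathrm{add}}$ is constant, and the CLT does not require $f$ to be bounded. The proof also shows that the factor $1+o(1)$ following Theorem 3.1 is sharp: the regular grid attains it whenever $j$ has at least two non-zero coordinates.

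For smooth integrands, scrambled nets [11] have a smaller variance than any of these designs. The improvement claimed here is over the Dirichlet DPP and the ordinary Latin hypercube.

## 4 Conclusion

The rate of the Dirichlet DPP comes from the way its coordinates are matched, and the coordinates themselves can be chosen freely. The ranked design costs one Dirichlet sample and $d$ sorts. We do not know an efficient exact sampler for $\mathbb P_{\mathbf x}$ with $\mathbf x$ given, and we have not run simulations. Whether Corollary 3.1 extends to blocks with more than $d/2$ coordinates is left open.

## A Proofs

### A.1 Proof of Theorem 2.1

Fix an admissible $\mathbf x$. Attach a variable $a_v>0$ to each point $v$ of each $\mathbf x_I$. With $V=[\phi_h(v)]_{v\in\mathbf x_I,h\in E_I}$, put
$$T_I(g)=V^*\mathrm{diag}(a_vg(v))V,\qquad\omega_I=\det T_I(1),\qquad M_I(g)=T_I(1)^{-1}T_I(g).$$
By the Cauchy–Binet formula, $\omega_I>0$, and $|D_I(A)|^2\prod_{v\in A}a_v/\omega_I$ is a probability on the $N_I$-subsets $A$ of $\mathbf x_I$. Its expectation $\mathbb E_a^I$ satisfies $\mathbb E^I_a\prod_{v\in A}g(v)=\det M_I(g)$.

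Repeat this construction on $G$, with weight $\prod_Ia_{u_I}$ at $u$. This gives matrices $T(g)$, $M(g)$ and an expectation $\mathbb E_a$ on the $N$-subsets of $G$. For a product function $g(u)=\prod_Ig_I(u_I)$ we have $T(g)=\bigotimes_IT_I(g_I)$. Therefore
$$\det T(1)=\prod_I\omega_I^{m_I},\qquad M(g)=\bigotimes_IM_I(g_I).\tag{A.1}$$
Extracting the coefficient of the product of all the $a_v$ from the first identity gives
$$\sum_{\text{matchings }\mathbf w}|D(\mathbf w)|^2=\prod_IZ_I(\mathbf x_I).$$
List each projection of $\mathbf X$ in an independent uniform order. The joint density of the lists is $(N!)^{-p}\sum_{\mathbf w}|D(\mathbf w)|^2=\prod_I(Z_I/N!)$. This proves (i) and (ii).

Let $F$ be a function of $a$ such that $F\prod_I\omega_I^{m_I}$ is a polynomial. Define $Q[F]$ as the coefficient of the product of all the $a_v$ in this polynomial, divided by $\prod_IZ_I$. The functional $Q$ is linear, and it factorizes over functions of different blocks. Expanding the polynomials gives, for any statistics $F,F_1,\dots,F_k$ with $k\le m_I$,
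$$Q[\mathbb E_aF]=\mathbb E_{\mathbf x}F,\qquad Q\Big[\prod_{b=1}^k\mathbb E_a^IF_b\Big]=\mathbb E\prod_{b=1}^kF_b(A_b),\tag{A.2}$$
where $(A_b)$ is a random colouring of $\mathbf x_I$.

Expanding $\log\det M(e^{tf})$ in $t$, as in [16], gives the cumulants of $S(f)$ under $\mathbb E_a$:
$$c_k=\sum_{l=1}^k\frac{(-1)^{l-1}}l\sum_{\substack{k_1+\dots+k_l=k\\k_1,\dots,k_l\ge1}}\frac{k!}{k_1!\cdots k_l!}\,\mathrm{tr}\big[M(f^{k_1})\cdots M(f^{k_l})\big].\tag{A.3}$$
The same formula holds within a block.

Write $S_b(g)=\sum_{v\in A_b}g(v)$. For a product function, (A.1)–(A.3) and the exchangeability of the colours give
$$\mathbb E_{\mathbf x}S(g)=\prod_IQ[\mathrm{tr}M_I(g_I)]=\prod_I\mathbb ES_1(g_I)=\prod_I\frac1{m_I}\sum_{v\in\mathbf x_I}g_I(v).$$
Since $\prod_Im_I=N^{p-1}$, this proves (iii). ∎

### A.2 Proof of Proposition 2.1

Let $D_\sigma$ be the determinant with frequencies $E$ at the points $(x_k,y_{\sigma(k)})$. The hypothesis reads $N\sum_{\sigma(k)=l}|D_\sigma|^2=\sum_\sigma|D_\sigma|^2$ for all $k,l$. By continuity it holds for all $x,y$, even with repeated entries.

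Suppose that the origin, $r-1$ points $(0,y)$ and $r'-1$ points $(x,0)$ have linearly independent vectors $(\phi_j(u))_{j\in E}$. Complete them to $N$ points with non-zero determinant, and draw $\sigma$ proportionally to $|D_\sigma|^2$. The origin occurs at most once, and on average at least $rr'/N$ times. Hence $rr'\le N$.

View $E$ as a bipartite graph on its projections $E'$ and $E''$, and let $k$ be its number of components. The vectors at the points $(0,y)$ span the functions of $j_{I^c}$, and those at the points $(x,0)$ span the functions of $j_I$. These spaces intersect in dimension $k$, so we may take $r=|E''|$ and $r'=|E'|-k+1$. Every vertex of $E''$ has degree at most $r'$. Thus $rr'\le N$ forces all these degrees to equal $r'$.

If $k=1$, this says that $E=E'\times E''$. If $k\ge2$, it says that each component has one vertex in $E'$, and by symmetry one in $E''$. Both spans are then $\mathbb C^E$, and the choice $(r,r')=(2,N-1)$ gives $N=2$. The two determinants then have moduli $|zz'-1|$ and $|z-z'|$, with arbitrary unimodular $z,z'$. These differ in general, a contradiction. ∎

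### A.3 Proof of Theorem 3.1

For a random colouring of $\mathbf x_I$ and a function $g$ on $\mathbf x_I$, put
$$\nu(g)=\mathbb ES_1(|g|^2),\qquad\chi(g)=\mathbb ES_1(g)\overline{S_2(g)},\qquad\tau(g)=\tfrac12\mathbb E|S_1(g)-S_2(g)|^2 .$$
The colours are exchangeable and $\sum_bS_b(g)$ is deterministic, so
$$\chi(g)=|\mathbb ES_1(g)|^2-\tau(g)/m_I.\tag{A.4}$$

**Lemma A.1.** *For a product function $g$,*
$$\mathbb E_{\mathbf x}|S(g)|^2=\prod_I\chi(g_I)+\prod_I\nu(g_I)-\prod_I\big(\nu(g_I)-\tau(g_I)\big).\tag{A.5}$$
*If every $g_I$ is unimodular and $\theta_I=\tau(g_I)/N_I$, then*
$$N\,\mathrm{Var}_{\mathbf x}[\widehat\mu_N(g)]\le\prod_I(1+\theta_I)-1.\tag{A.6}$$

*Proof.* By (A.3),
$$\mathbb E_a|S(g)|^2=|\mathrm{tr}M(g)|^2+\mathrm{tr}M(|g|^2)-\mathrm{tr}[M(g)M(\bar g)].$$
Apply $Q$ to the one-block version of this identity. By (A.2), the left side becomes $\chi+\tau$, and the first two terms on the right become $\chi$ and $\nu$. Hence
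$$Q\big[\mathrm{tr}[M_I(g_I)M_I(\bar g_I)]\big]=\nu(g_I)-\tau(g_I).\tag{A.7}$$
Applying $Q$ to the full identity and using (A.1) gives (A.5).

In the unimodular case, let $\mu_I$ be the mean of $g_I$ on $\mathbf x_I$. Put $b_I=\chi(g_I)/N_I^2=|\mu_I|^2-\theta_I/N$, which lies in $[-1,1]$. Then
$$N\,\mathrm{Var}_{\mathbf x}[\widehat\mu_N(g)]=N\Big(\prod_Ib_I-\prod_I|\mu_I|^2\Big)+1-\prod_I(1-\theta_I).$$
The bracket is non-positive unless two factors $b_I,b_{I'}$ are negative. In that case it is at most $\theta_I\theta_{I'}/N^2$. Since $\prod(1+\theta_I)+\prod(1-\theta_I)-2\ge2\theta_I\theta_{I'}$ for any two blocks, (A.6) follows. ∎

Now fix one block, drop it from the notation, and write $n=N_I$ and $m=m_I$.

**Lemma A.2.** *Let $t=|E\setminus(E-j)|$. For every admissible set of points,*
$$\tau(\phi_j)\le t+\frac{t^2}{m-1}.$$

*Proof.* We work in $(\mathbb C^m)^{\otimes N}$, viewed as the space of functions of a colour assignment $(c_v)_{v\in\mathbf x}$. To a list of $N$ pairs $(h_l,b_l)$, each made of a frequency and a colour, associate the vector
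$$(c_v)\mapsto\det\big[\phi_{h_l}(v)\mathbf 1[c_v=b_l]\big]_{v,l}.$$
It vanishes if a pair is repeated. Let $\psi$ be the vector of the list $E\times\{1,\dots,m\}$. Then $|\psi|^2$ is the weight of a colouring and $\|\psi\|^2=Z$. Column operations show that $U^{\otimes N}\psi=(\det U)^n\psi$ for unitary $U$.

Let $J_k^{bc}=\sum_v\phi_k(v)\mathsf e_v^{bc}$, where $\mathsf e_v^{bc}$ is the matrix unit acting on the factor $v$. Then
$$(J_k^{bc})^*=J_{-k}^{cb},\qquad[J_k^{bc},J_l^{b'c'}]=\delta_{cb'}J_{k+l}^{bc'}-\delta_{bc'}J_{k+l}^{b'c}.$$
On a determinant, $J^{bc}_k$ sums over the ways to replace one pair $(h,c)$ by $(h+k,b)$. In particular $J_0^{bc}\psi=n\delta_{bc}\psi$.

The operator $J_j^{11}-J_j^{22}$ is multiplication by $S_1(\phi_j)-S_2(\phi_j)$. A unitary rotation of colours 1 and 2 therefore gives
$$Z\,\mathbb E|S_1(\phi_j)-S_2(\phi_j)|^{2k}=\|(J_j^{12}+J_j^{21})^k\psi\|^2.\tag{A.8}$$
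For $b\ge2$ put $R_b=J_j^{b1}$. These operators commute. Let $\mathcal C=\sum_{b\ge2}R_b^*R_b$. The vectors $J_j^{12}\psi$ and $J_j^{21}\psi$ have different class sizes, so they are orthogonal. Thus (A.8) and colour symmetry give
$$(m-1)\,\tau(\phi_j)=\langle\psi,\mathcal C\psi\rangle/Z.\tag{A.9}$$

Let $\mathcal V$ be the space of vectors $\varphi$ with $J_0^{11}\varphi=n\varphi$ and $J_0^{bc}\varphi=n\delta_{bc}\varphi$ for all $b,c\ge2$. It contains $\psi$. It is preserved by $\mathcal C$, which commutes with these operators. For $c\ge2$, the commutation relations give
$$[\mathcal C,R_c]=J_0^{11}R_c-\sum_{b\ge2}J_0^{cb}R_b .$$
Let $W=R_{b_1}\cdots R_{b_k}$ and $\varphi\in\mathcal V$. Moving the operators $J_0$ to the right yields
$$J_0^{11}R_cW\varphi=(n-k-1)R_cW\varphi,\qquad\sum_{b\ge2}J_0^{cb}R_bW\varphi=(n+k+m-1)R_cW\varphi.$$
So $[\mathcal C,R_c]W\varphi=-(m+2k)R_cW\varphi$. By induction on $k$,
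$$\mathcal CW\varphi=W(\mathcal C-\lambda_k)\varphi,\qquad\lambda_k=k(k+m-1).$$
A second induction, summing over all words $(b_1,\dots,b_k)$, gives
$$\sum_{|W|=k}W^*W=\prod_{l=0}^{k-1}(\mathcal C-\lambda_l)\quad\text{on }\mathcal V.\tag{A.10}$$

In $W\psi$, each letter replaces a pair $(h,1)$ by $(h+j,b)$. This creates a repeated pair unless $h+j\notin E$, which holds for only $t$ values of $h$. Hence $W\psi=0$ when $|W|=t+1$. By (A.10), $\psi$ is a sum of eigenvectors of $\mathcal C$ with eigenvalues among $\lambda_0,\dots,\lambda_t$. Then (A.9) gives $(m-1)\tau(\phi_j)\le\lambda_t$. ∎

For the block $I$ we have $t=N_I\beta_I(j)$, so $\theta_I\le\beta_I+\gamma\beta_I^2$. With (A.6), this is the first inequality of the theorem. The second follows from $\beta_I\le\beta\le1$ and convexity. ∎

### A.4 Proof of Corollary 3.1

For (i), apply the triangle inequality to the Fourier series and use $\beta(j)\le C\|j\|_\infty N^{-1/d}$.

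In (ii), the law of the pattern is translation invariant. So the estimator is unbiased and distinct Fourier modes are uncorrelated. For $j\ne0$, choose a block with $j_I\ne0$. Formula (1.1) in that block gives
$$N\,\mathbb E|\mu_{\mathbf x}(\phi_j)|^2\le C\min(1,\|j\|_\infty N^{-1/|I|})\le C\beta(j).$$
Adding the conditional variance from Theorem 3.1 bounds the total variance by $Cv_N(f)$. The last claim is (1.1) in dimension $|I|$. ∎

### A.5 Proof of Theorem 3.2: reduction to trigonometric polynomials

Put $S_{\mathbf L}(f)=\sum_{u\in\mathbf L}f(u)$, $w(j)=\mathrm{Var}[S_{\mathbf L}(\phi_j)/N]$ and $\Lambda=N^{1-1/d}$. The law of $\mathbf L$ is invariant under translations by $G$. This gives unbiasedness, and makes modes that are distinct modulo $N$ uncorrelated.

Let $\Pi$ average over the cells $u+B/N$, and let $f_r$ collect the Fourier terms of $f$ with $j\equiv r\pmod N$. On the cell of $u$, the function $\Pi f_r$ equals $\phi_r(u)$ times a number independent of $u$, of modulus at most $\|f_r\|_2$. Conditioning on $\mathbf L$ therefore gives
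$$\mathrm{Var}[\widetilde\mu_N(f)]\le\frac1N\|f-\Pi f\|_2^2+\sum_jw(j)|\widehat f(j)|^2.$$
Moreover,
$$\|f-\Pi f\|_2^2\le\frac{N^d}2\int_{\|h\|_\infty<1/N}\|f(\cdot+h)-f\|_2^2\,\mathrm dh\le C\sum_j\min\Big(1,\frac{\|j\|_\infty}N\Big)^2|\widehat f(j)|^2 .$$
Since $w(j)=0$ when $j$ has at most one non-zero coordinate, (i) follows. For the conditioned design, Theorem 3.1 gives $w(j)\le C\beta(j)/N$, which proves the bound in (iii). For the ranked design, we prove in A.6 that
$$w(j)\le C_s\|j\|_\infty^{2s}N^{-1-1/d}\qquad(s>1/2).\tag{A.11}$$

In the stated ranges of $s$, it follows that $N^{1+1/d}\,\mathrm{Var}[\widetilde\mu_N(f)]\le C\|f\|_{\mathcal H^s}^2$. By density, it suffices to prove the limits for trigonometric polynomials. For these, the displacements $U_u/N$ change the estimator by $\mathcal O(1/N)$, which is negligible. Also, $\mathbf L$ integrates $f^{\mathrm{add}}$ exactly for large $N$. It remains to prove the following.

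**Claim.** *If $f$ is a real trigonometric polynomial with $f^{\mathrm{add}}=0$, then $S_{\mathbf L}(f)/\sqrt\Lambda$ converges, together with its variance, to $\mathcal N(0,\sigma^2(f))$.*

Below, $N$ is large. For a single coordinate we write $n=n_i$ and $m=m_i$, so that $m\asymp\Lambda$ and $n\le Cm$.

### A.6 The ranked design

Consider one projection of $\mathbf X$ together with its random colouring. By A.1, the classes $A_1,\dots,A_m$ are independent $(n,1)$-Dirichlet DPPs. A bar over $\nu,\chi,\tau$ denotes the average over the projection.

By (1.1), the number of points of $A_b$ in an arc of length $x$ has variance
$$\sum_{k\ne0}\min(|k|,n)\frac{\sin^2\pi kx}{\pi^2k^2}.$$
This is at most $C\log n$. For $1/n\le x\le1/2$ it is at least a constant $c>0$, as the terms $|k|\le1/(2x)$ show.

Let $h_b(v)=|A_b\cap[0,v)|-nv$. The normalized rank is $\rho(v)=v+N^{-1}\sum_bh_b(v)$. For $h=h_1+\dots+h_k$, the Cramér–von Mises identity says that the mean of $(h+\frac12)^2$ over $A_1\cup\dots\cup A_k$ equals $\int_0^1h^2-\frac1{12}$. Hence
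$$\mathbb E\,\frac1{kn}\sum_{v\in A_1\cup\dots\cup A_k}h(v)^2\le Ck\log n.\tag{A.12}$$
Let $|q|\le N/2$, $g=\phi_q\circ\rho$ and $\varepsilon=g-\phi_q$. Taking $k=m$ gives
$$\mathbb E|S_1(\varepsilon)|^2\le n\,\bar\nu(\varepsilon)\le Cq^2\frac{\log n}m,\qquad\text{hence}\qquad\bar\tau(g)\le2|q|+Cq^2\frac{\log n}m.\tag{A.13}$$

We next show that $\bar\tau(g)\le Cn\log^2n$. Put $\alpha=2\pi q/N$. First, $g=g_0e^{\mathrm i\alpha(h_1+h_2)}$, where $g_0$ is unimodular and independent of $(A_1,A_2)$. Applying (1.1) to $g_0$, and (A.12) with $k=2$ to $g-g_0$, gives
$$\bar\tau(g)\le Cn+C\alpha^2n^2\log n.$$
Second, the count of a class in an arc is a sum of independent Bernoulli variables [9]. Its characteristic function at $\alpha$ thus has modulus at most $e^{-(1-\cos\alpha)\mathrm{Var}}$. Condition on $(A_1,A_2)$. For two of their points $v,v'$ at circular distance at least $1/n$, the conditional mean of $g(v)\overline{g(v')}$ has modulus at most $e^{-c\alpha^2m}$. The expected number of closer pairs is $\mathcal O(n)$. So
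$$\bar\tau(g)\le Cn+Cn^2e^{-c\alpha^2m}.$$
Use the first bound when $c\alpha^2m\le\log n$ and the second otherwise.

Combining this with (A.13) for $|q|\le n$, and using periodicity in $q$, we obtain for every $q$
$$\bar\tau(g)\le C\min(|q|,n)\log^2(2+|q|).$$
The conditional mean of $S(\phi_j\circ\rho)$ does not depend on the projections, and the projections are independent. Averaging (A.6) therefore gives
$$Nw(j)\le CN^{-1/d}\|j\|_\infty\log^{2d}(2+\|j\|_\infty),$$
which proves (A.11).

Finally, fix $j$ with at least two non-zero coordinates. By telescoping, $\phi_j\circ\rho-\phi_j$ is a sum of $d$ product functions. Each has one factor $\varepsilon$, and its other factors are of the form $\phi_q$ or $\phi_q\circ\rho$.

- For the factor $\varepsilon$, (A.13) shows that $\bar\nu$, $\bar\chi$ and $\bar\tau$ are $\mathcal O(\Lambda^{-1}\log N)$.
- For the other factors, $\nu=n$, $\bar\tau=\mathcal O(1)$ and $|\chi|\le n^2$.
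- At least one of the other factors has $q\ne0$. For it, $\bar\chi=0$ by independence of the classes, or $\bar\chi=-\bar\tau/m$ by (A.4).

Averaging (A.5) now gives
$$\mathbb E|S(\phi_j\circ\rho)-S(\phi_j)|^2=\mathcal O(\log N)=o(\Lambda).$$
The translate of $\mathbf X$ is again a Dirichlet DPP, so the Claim follows from [5, Theorem 3.1]. ∎

### A.7 The conditioned design

We first study the random colouring of one regular coordinate, which we identify with the $N$th roots of unity through $z=e^{2\mathrm i\pi v}$.

**Lemma A.3.** *For fixed $q\ge1$, all moments of $S_1(\phi_q)$ are bounded, and $\tau(\phi_q)\to q$.*

*Proof. Moments.* Since $\sum_bS_b(\phi_q)=0$, we have $S_1=m^{-1}\sum_b(S_1-S_b)$. So it suffices to bound (A.8).

Let $\varphi$ be obtained from $\psi$ by applying at most $k$ of the operators $J_q^{12},J_q^{21}$, and let $R=J_q^{21}$. Each application raises by $q$ the sum of the frequencies of colours 1 and 2, which starts at $n(n-1)$. In a non-zero determinant with class sizes $n\pm r$, this sum is at least $n(n-1)+r^2$. Hence $R^K\varphi=0$ as soon as $K>k$ and $(K-k)^2>(K+k)q$.

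The operators $R$, $R^*$ and $J_0^{22}-J_0^{11}$ form an $\mathfrak{sl}_2$-triple, and $\varphi$ has weight at most $2k$. So $\varphi$ lies in components of highest weight below $2k+2K$, and $\|R\varphi\|\le C(k,q)\|\varphi\|$. The same holds for $J^{12}_q$. This bounds (A.8) by a constant times $Z$.

*A partition function.* Let $\Delta$ be the Vandermonde determinant. For class sizes $\ell=(\ell_b)$ with any sum $N=|\ell|$, let $Z(\ell)$ be the sum of $\prod_b|\Delta(A_b)|^2$ over ordered partitions of the $N$th roots of unity with these sizes. We show that
$$Z(\ell)=N!\prod_{l\ge1}\frac N{\sum_b\min(\ell_b,l)}.\tag{A.14}$$
Define, with normalized Lebesgue measure on the torus,
$$\mathcal J(\ell)=\frac1{\prod_b\ell_b!}\int|\Delta(z)|^2\prod_b|\Delta(z^{(b)})|^2,$$
where $z$ consists of groups $z^{(b)}$ of $\ell_b$ variables. This is a known multi-component constant term [6, 20], and we include a short derivation.

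For a set $A$ of $N$th roots of unity, $|\Delta(A)|^2=N^{2|A|-N}|\Delta(A^c)|^2$. Use this to eliminate a class of size $k$. If $\max\ell\le k+1$, the remaining summand has degree less than $N$ in each variable and in its inverse. Sums can then be replaced by integrals, and
$$Z(k,\ell)=(k+|\ell|)^k\mathcal J(\ell).$$
The symmetry $Z(k+1,k,\ell)=Z(k,k+1,\ell)$ now gives $\mathcal J(k+1,\ell)=(2k+1+|\ell|)\mathcal J(k,\ell)$ whenever $\max\ell\le k+1$. By induction on $|\ell|$, for any $K\ge\max\ell$,
$$\mathcal J(\ell)=(|\ell|+K)!\Big/\prod_{l=1}^K\Big(l+\sum_b\min(\ell_b,l)\Big).$$
This proves (A.14). In particular, $Z':=Z(n-q,n+q,n,\dots,n)\ge Z(n,\dots,n)=Z$.

*The limit.* Return to Lemma A.2, with $t=q$. The vector $R_2^q\psi$ is $q!$ times a determinant of squared norm $Z'$. By unitary invariance, $\|(\sum_b\zeta_bR_b)^q\psi\|$ is the same for all unit vectors $\zeta\in\mathbb C^{m-1}$. Averaging over $\zeta$ gives
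$$\sum_{|W|=q}\|W\psi\|^2=\binom{m+q-2}q(q!)^2Z'.$$
Let $\pi_q$ be the fraction of $\|\psi\|^2$ carried by the eigenvalue $\lambda_q$. By (A.10), the left side equals $Z\pi_q\prod_{l<q}(\lambda_q-\lambda_l)$. Therefore
$$\pi_q=\frac{Z'}Z\prod_{l=0}^{q-1}\frac{m-1+l}{m-1+q+l}\ge1-\mathcal O(1/m).$$
Finally, $q\pi_q\le\tau(\phi_q)\le q+q^2/(m-1)$. ∎

For $r\in\mathbb Z$, let $\sum_{h=0}^{n-1}y_{r,h}z^h$ be the orthogonal projection of $z^r$, for the weights $a$, on the polynomials of degree less than $n$. Then
$$M(\phi_q)_{h,h'}=y_{h'+q,h},\qquad y_{n-1-r,n-1-h}=\overline{y_{r,h}},\qquad y_{r,h}=\delta_{rh}\ \text{ for }0\le r<n,$$
where $M$ is the matrix of this coordinate. For $k,l\ge0$, define the *corner variables*
$$\xi_{k,l}=y_{n+k,l},\qquad\eta_{k,l}=y_{n+k,n-1-l}.$$
A *corner polynomial* is a polynomial in these variables and their conjugates that does not depend on $n$.

For fixed $q_1,\dots,q_l$ and large $n$,
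$$\mathrm{tr}[M(\phi_{q_1})\cdots M(\phi_{q_l})]=n\,\mathbf 1[q_1+\dots+q_l=0]+\text{a corner polynomial}.\tag{A.15}$$
To see this, expand the trace over cycles of indices. Cycles in which every $h'+q_i$ stays in $[0,n)$ contribute the first term plus a constant. In any other cycle, all indices lie within $\sum_i|q_i|$ of $0$ or $n-1$. In particular, for $q\ge1$,
$$\mathrm{tr}M(\phi_q)=\sum_{k+l=q-1}\eta_{k,l},\qquad\mathrm{tr}[M(\phi_q)M(\phi_{-q})]=n-q+\Phi_q,$$
where $\Phi_q=\sum_{k,l<q}\xi_{k,l}\,\overline{\xi_{q-1-l,\,q-1-k}}$.

**Lemma A.4.** *Let $P$ be a corner polynomial, and let $q_1,\dots,q_r$ be fixed non-zero integers. Then*
$$Q\Big[P\prod_{l=1}^r\mathrm{tr}M(\phi_{q_l})\Big]=\mathcal O(m^{-r/2})\qquad\text{and}\qquad Q[P]\to P(0).$$

*Proof. Step 1: interpolation.* Let $y_{r,h}(A)$ be the coefficient of $z^h$ in the polynomial of degree less than $n$ interpolating $z^r$ on $A$. Cramer's rule and the Cauchy–Binet formula give $y_{r,h}=\mathbb E^I_a\,y_{r,h}(A)$, as in [2]. With the convention $y_{r,-1}=0$,
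$$y_{r+1,h}(A)=y_{r,h-1}(A)+y_{r,n-1}(A)\,y_{n,h}(A).$$
Up to sign, $y_{n,h}(A)$ is the elementary symmetric function $e_{n-h}(A)$, and $|e_{n-h}|=|e_h|$ on the circle. By Newton's identities and Lemma A.3, each $\xi_{k,l}(A_1)$ and $\eta_{k,l}(A_1)$ has bounded moments.

*Step 2: the first assertion.* Let $P$ be a monomial of degree $k$. By (A.2), the quantity to bound is $\mathbb E[F\prod_lS_{k+l}(\phi_{q_l})]$, where $F$ depends on $A_1,\dots,A_k$ and has bounded moments. Average over all choices of $r$ distinct colours greater than $k$.

By Möbius inversion, the sum over distinct colours is a fixed linear combination, indexed by partitions of $\{1,\dots,r\}$, of products of the block sums $\sum_{b>k}\prod_{l\in\text{block}}S_b(\phi_{q_l})$. For a singleton, this sum equals $-\sum_{b\le k}S_b(\phi_{q_l})$, which is $\mathcal O(1)$ in every moment. There are at most $r/2$ other blocks, and each contributes $\mathcal O(m)$. Dividing by the number of choices, which is of order $m^r$, gives the bound.

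*Step 3: a limiting array.* Average each corner variable over the $m$ classes. By (A.2) and Step 1, the expectation of $P$ at these averages is $Q[P]+\mathcal O(1/m)$. Every subsequence has a further subsequence along which the averages converge, in law and in all moments, to a random array. We again call it $(\xi,\eta)$. It suffices to prove that this array vanishes.

The array has three properties.

1. $\sum_{k+l=q-1}\eta_{k,l}=0$, because $\sum_bS_b(\phi_q)=0$.
2. $\mathbb E\Phi_q=0$, because $Q[\Phi_q]=q-\tau(\phi_q)\to0$ by (A.7) and Lemma A.3.
3. If a corner polynomial $P$ vanishes for all weights $a$ and all large $n$, then it vanishes almost surely on the array, because $Q[|P|^2]=0$.

*Step 4: a Szegő-type recursion.* For fixed weights, put $f_r=z^r-\sum_hy_{r,h}z^h$. The polynomial $f_{r+1}-zf_r-y_{r,n-1}f_n$ has degree less than $n$ and is orthogonal to $z,\dots,z^{n-1}$. Its coefficients are
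$$\Gamma_{r,h}=y_{r,h-1}-y_{r+1,h}+y_{r,n-1}y_{n,h}.$$
Such polynomials form a one-dimensional space, so $\Gamma_{r,h}\Gamma_{-1,0}=\Gamma_{r,0}\Gamma_{-1,h}$. For $r=n+k$ and $h=l$ or $h=n-1-l$, this is an identity between corner polynomials, with
$$\Gamma_{-1,0}=|\xi_{0,0}|^2-1,\qquad\Gamma_{n+k,0}=\eta_{k,0}\xi_{0,0}-\xi_{k+1,0}.$$
By property 3, whenever $\xi_{0,0}=\xi_{k+1,0}=0$, the limiting array satisfies, for all $l\ge0$,
$$\xi_{k+1,l+1}=\xi_{k,l}+\eta_{k,0}\xi_{0,l+1},\qquad\eta_{k+1,l}=\eta_{k,l+1}+\eta_{k,0}\eta_{0,l}.\tag{A.16}$$

*Step 5: the array vanishes.* Since $\Phi_1=|\xi_{0,0}|^2$, property 2 gives $\xi_{0,0}=0$. Suppose that $q\ge2$ and that $\xi_{k,l}=0$ for all $k,l\le q-2$. Then $\Phi_q=|\xi_{q-1,0}|^2+|\xi_{0,q-1}|^2$, so both entries vanish. By (A.16), $\xi_{k,l}=0$ for all $k,l\le q-1$. Thus $\xi=0$.

Property 1 gives $\eta_{0,0}=0$. If $\eta_{k,l}=0$ for $k+l<q$, then (A.16) makes $\eta$ constant on the line $k+l=q$. By property 1, the constant is zero. ∎

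*Proof of the Claim.* Expand the traces in (A.3) in Fourier modes, and use (A.1) and (A.15). Each trace equals $N\mu(f^k)$ plus $\Lambda$ times a polynomial in the corner variables of the $d$ coordinates. This polynomial has a fixed set of monomials and bounded coefficients.

For $k\ge2$, the coefficients in (A.3) sum to zero, since $\log e^t=t$. Hence $c_k=\Lambda P_k$, with $P_k$ a polynomial of the same kind. Setting the corner variables to zero gives
$$P_2(0)=N^{1/d}\sum_j\beta(j)|\widehat f(j)|^2\to\sigma^2(f).$$
The first cumulant is
$$c_1=\sum_j\widehat f(j)\prod_{i:\,j_i=0}n_i\prod_{i:\,j_i\ne0}\mathrm{tr}M_i(\phi_{j_i}).$$
Since $f^{\mathrm{add}}=0$, each term has at least two trace factors and a coefficient $\mathcal O(N^{1-2/d})$.

By (A.2), $\mathbb E[S_{\mathbf L}(f)^k]$ is the sum, over the partitions of $\{1,\dots,k\}$, of $Q$ applied to the corresponding product of cumulants. Consider a partition with $r$ singletons and $r'$ other blocks. By Lemma A.4, applied in each coordinate, it contributes
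$$\mathcal O\big((N^{1-2/d}/\Lambda)^r\Lambda^{r'}\big)=\mathcal O(N^{-r/d}\Lambda^{r'}).$$
This is $o(\Lambda^{k/2})$ unless the partition is a pairing. Again by Lemma A.4, each pairing contributes $\Lambda^{k/2}(\sigma^k(f)+o(1))$. So all moments of $S_{\mathbf L}(f)/\sqrt\Lambda$ converge to those of $\mathcal N(0,\sigma^2(f))$. This proves the Claim and completes the proof of Theorem 3.2. ∎
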